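# Black-Box Ranking Refinement by Binary Classification and Its Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Ranking refinement** is the task of improving a given ranking of $n$ items from a small amount of noisy pairwise feedback. Boosting algorithms for this task repeatedly train a binary classifier on single items. We determine how good a ranking this approach can produce. Preferences are arbitrary and may be cyclic, and error is the fraction of misordered pairs in the given pool of items. We assume a weak agnostic learner for a class $H$ of classifiers, and let OPT be the least error of a ranker whose level sets lie in $H$.

From independent random pairs, our boosting algorithm reaches error $(2+\varepsilon)\mathrm{OPT}+\delta$. If items can also be compared with a few random anchor items, it reaches $(1+\varepsilon)\mathrm{OPT}+\delta$. For fixed $\varepsilon$, both are polynomial-time reductions, and the number of comparisons depends on $n$ only through the sample size of the weak learner. The factor 2 is optimal for black-box algorithms. To beat it from $o(\sqrt n)$ random pairs takes $2^{\Omega(d)}$ calls to an exact classification oracle in the worst case, where $d=\log_2|H|$.

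**Categories and Subject Descriptors:** H.3.3 [Information Systems]: Information Search and Retrieval; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory.

**Keywords:** Learning to Rank, Agnostic Boosting, Learning Reductions, Oracle Complexity.

## 1. INTRODUCTION

A retrieval system usually has a ranking function long before it has much feedback. Jin, Valizadegan and Li [1] called the problem of improving such a *base ranker* from a few labeled pairs ranking refinement. Their algorithm turns weights on pairs into weights on items and hands these to an ordinary binary classifier. Its purpose is to withstand both the mistakes of the base ranker and the noise in the feedback. Their analysis, however, concerns an exponential surrogate on the training data. It leaves open the question behind the design: *can a binary classifier on single items be turned into a nearly optimal ranking from noisy comparisons?*

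The answer depends on how the compared pairs are linked. We study two kinds of feedback.

**Random pairs.** Each judgment concerns two independently drawn items. This is the usual sampling model for pairwise learning. In a large pool, almost no item is judged twice.

**Anchored pairs.** In addition, a few random items serve as anchors, and other random items are compared with them. The pairs can still be drawn before any answer is seen.

The obvious reduction trains the classifier to predict which items tend to win. It learns nothing when every item wins half of its comparisons, although a ranking with error near $1/4$ may exist. Another approach trains a classifier on pairs, which assumes a learner for a different class.

We assume only a weak agnostic learner for a class $H$ on a finite pool, and compete with all rankers whose level sets lie in $H$. We prove three results, none of which restricts the noise.

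1. With random pairs, one refinement pass turns a base ranker $G$ into a ranking of error at most $(2+2\varepsilon)\mathrm{OPT}+\varepsilon\,\mathrm{err}(G)+\delta$. Repeated passes give $(2+\varepsilon)\mathrm{OPT}+\delta$ (Theorem 1 and Corollary 1).
2. With anchored pairs, the factor improves to $1+\varepsilon$ (Theorem 2). We obtain the same factor for the product objective of [1], with true ranking errors in place of surrogates (Corollary 2).
3. Suppose that $H$ is accessible only through an oracle and that the graph of compared pairs has small components. Then there are base rankers of error about $2\,\mathrm{OPT}$ that cannot be appreciably improved without exponentially many oracle calls (Theorem 3).

## 2. RELATED WORK

RankBoost [2] and the algorithm of [1] minimize convex pairwise surrogates. Duchi, Mackey and Jordan [3] showed that such surrogates are in general inconsistent for pairwise preferences. Losses on single items do suffice for bipartite ranking [4]. Empirical risk minimization handles general preferences [5], but requires an optimizer over rankers.

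The closest reductions are those of Cohen, Schapire and Singer [6], Balcan et al. [7], and Ailon and Mohri [8]. They start from a classifier *on pairs* and convert its predictions into an order. Here the classifier sees one item at a time, and the preference model is what must be constructed. We know of no earlier agnostic guarantee for general preferences under this assumption.

When all preferences are known, the problem is minimum feedback arc set in weighted tournaments. It is NP-hard [9], sorting by wins approximates it within 5 [10], and Kenyon-Mathieu and Schudy [11] gave an approximation scheme. Ailon [12] and Ailon, Begleiter and Ezra [13] reach a factor $1+\varepsilon$ with $n\cdot\mathrm{poly}(\log n,1/\varepsilon)$ actively chosen comparisons. We borrow from [13] the idea of an error term proportional to the distance from the current ranking, removed by iteration. The linearization around a nearby ranking in Appendix C follows an idea of [11].

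Agnostic boosting for classification was developed in [14, 15], among other works; see [16] for recent progress. Our outer loop is the projected boosting of Feldman [14], which also underlies the regularity lemma of [17] and multicalibration [18]. Testing a model against its own decisions is taken from [14, 19]. Approximating a matrix through sampled rows goes back to Frieze and Kannan [20]. The new ingredients are the inequality that gives the factor 2 (Lemma 2), a polynomial reduction from products of two classifiers to single classifiers (Lemma 3), and the lower bound.

## 3. RANKING REFINEMENT BY CLASSIFICATION

### 3.1 Problem Definition

As in [1], the items to be ordered form a given pool $[n]$. A *preference matrix* is a matrix $T\in[0,1]^{n\times n}$ with $T_{ij}+T_{ji}=1$. The users' matrix $T$ is unknown and arbitrary. A comparison of $(i,j)$ returns an independent bit $Y$ of mean $T_{ij}$, where $Y=1$ means that $i$ is preferred. Entries in $\{0,1\}$ model persistent adversarial noise.

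A ranker is a function $F:[n]\to\mathbb R$. Let $S^F_{ij}$ be $1$, $1/2$ or $0$ according as $F_i>F_j$, $F_i=F_j$ or $F_i<F_j$. For a preference matrix $p$, define

$$\mathrm{err}_p(F)=\frac1{n^2}\sum_{i,j}\Big(p_{ij}(1-S^F_{ij})+(1-p_{ij})S^F_{ij}\Big),\qquad \mathrm{err}=\mathrm{err}_T .$$

The diagonal adds the same $1/(2n)$ to every ranker. The base ranker $G$ is given, with its ties broken arbitrarily. Its Kendall distance to $F$ is $\mathrm{dist}(G,F)=\mathrm{err}_{S^G}(F)$.

Let $H\subseteq\{0,1\}^n$ contain both constant classifiers. Let $\mathcal F_H$ be the set of rankers all of whose level sets $\{i:F_i\ge c\}$ belong to $H$, and let

$$\mathrm{OPT}=\min_{F\in\mathcal F_H}\mathrm{err}(F).$$

If $H$ consists of halfspaces in the item features, $\mathcal F_H$ contains every linear ranker. If $H$ consists of decision trees of a given size, it contains every regression tree of that size. Our output need not belong to $\mathcal F_H$.

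An *example for* $w\in[-1,1]^n$ is a uniform item $i$ with a label $y\in\{-1,1\}$ of mean $w_i$. Write $\langle w,f\rangle=\frac1n\sum_iw_if_i$. A **weak agnostic learner** with edge $\gamma\in(0,1]$ takes parameters $\alpha,\rho>0$ and $m_0(\alpha,\rho)$ independent examples for any $w$. With probability at least $1-\rho$, it returns $f\in[-1,1]^n$ such that

$$\langle w,f\rangle\ \ge\ \gamma\max_{h\in H}\langle w,2h-1\rangle-\alpha. \tag{1}$$

We take $m_0\ge1$ to be nonincreasing. For example, empirical risk minimization has $\gamma=1$ and $m_0=O((\mathrm{VC}(H)+\log(1/\rho))/\alpha^2)$.

An algorithm has **budget** $B$ if it makes at most $B$ calls to the weak learner, each with $\alpha,\rho\ge1/B$, and uses at most $B\,m_0(1/B,1/B)$ comparisons. For fixed $\varepsilon$, the remaining work of our algorithms is polynomial in $n$ and this bound on comparisons.

We use one result on optimization [11]. *For each fixed $\varepsilon>0$, a polynomial-time algorithm takes a preference matrix $p$ and returns a permutation whose $\mathrm{err}_p$ is at most $1+\varepsilon$ times the minimum over permutations.* This is also the minimum over all rankers, since the error of a ranker with ties is the average error of its tie-breakings.

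### 3.2 Encoding Rankings and Feedback

Number the items in increasing order of $G$, and identify item $i$ with the interval $[(i-1)/n,i/n)$. Vectors and matrices become step functions. Throughout, $x,x'$ are independent uniform points of $[0,1)$, and $Y$ is the result of comparing their items. Thus $x$ is both a random item and its base rank.

For the analysis, fix a competitor $F^*\in\mathcal F_H$. If $x$ lies in item $i$, its rank under $F^*$ is

$$t=\frac1n\Big(|\{j:F^*_j<F^*_i\}|+\xi\,|\{j:F^*_j=F^*_i\}|\Big),$$

where $\xi$ is an independent uniform number in $[0,1]$. Define $t'$ from $x'$ with a fresh $\xi'$, and put $S=\mathbf 1[t>t']$. Both $t$ and $t'$ are uniform. Given the two items, the bits $Y$, $S$ and $\mathbf 1[x>x']$ are independent, with means $T_{ij}$, $S^{F^*}_{ij}$ and $S^G_{ij}$. Hence

$$\Pr(Y\ne S)=\mathrm{err}(F^*),\qquad \mathbb E|t-x|\le\mathrm{dist}(G,F^*)\le\mathrm{err}(G)+\mathrm{err}(F^*). \tag{2}$$

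The first inequality is that of Diaconis and Graham [21]. It follows from $t-x=\mathbb E[S-\mathbf 1[x>x']\mid x,t]$.

If $a:[0,1]\to[0,1]$ is nondecreasing, then $\mathbb E[a(t)\mid x]$ is a nondecreasing $[0,1]$-valued function of $F^*(x)$. Therefore

$$\mathbb E[a(t)\mid x]\ \text{ is a convex combination of members of }H. \tag{3}$$

We encode the feedback in a known preference matrix $p$, called the *model*. Its *residual* $R=T-p$ is antisymmetric, so $\mathbb ER=0$. Consequently, for every ranker $F$,

$$\mathrm{err}_p(F)=\mathrm{err}(F)+2\,\mathbb E[R\,S^F]. \tag{4}$$

Our aim is to make $\mathbb E[RS]$ small without knowing $F^*$, and then to rank according to $p$.

### 3.3 Boosting Algorithm

A *mask* is a known step function $\phi:[0,1)^2\to[-1,1]$. It converts the residual into item weights

$$w^\phi_i=\mathbb E[R\,\phi\mid x\text{ lies in item }i].$$

One random comparison yields one example for $w^\phi$. We take the item of $x$ and give it a random label of mean $(Y-p(x,x'))\phi(x,x')$.

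The operation $\mathrm{Probe}_\beta(w)$ runs the weak learner on $w$ and on $-w$ with $\alpha=\beta$. It returns the two outputs and the constant $1$. If both calls succeed, then

$$|\langle w,f\rangle|\le\beta\ \text{ for all }f\in\mathrm{Probe}_\beta(w)\quad\Longrightarrow\quad|\langle w,h\rangle|\le2\beta/\gamma\ \text{ for all }h\in H. \tag{5}$$

Indeed, (1) gives $|\langle w,2h-1\rangle|\le2\beta/\gamma$, and $|\langle w,1\rangle|\le\beta$.

**Algorithm 1** Boosting a preference model

*Input:* $\varepsilon,\eta\in(0,1)$ and a rule for producing masks. Set $\beta=\gamma\eta/2$ and $p\equiv1/2$. Repeat for at most $1+\beta^{-2}$ rounds:

1. Compute a permutation $F$ that minimizes $\mathrm{err}_p$ within a factor $1+\varepsilon/2$.
2. Produce a list of masks from $p$, and add the transpose of each.
3. For each mask $\phi$ and each $f\in\mathrm{Probe}_\beta(w^\phi)$, form the test $\tau(x,x')=\phi(x,x')f(x)$. Add the test $\tau=S^F$.
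4. Estimate each $\mathbb E[R\tau]=\mathbb E[(Y-p)\tau]$ to within $\beta/4$ from fresh random pairs.
5. If every estimate has absolute value at most $3\beta/4$, return $F$.
6. Otherwise take a test that violates this bound, negated if its estimate is negative. Let $\bar\tau_{ij}$ be its average over items $i,j$. Replace $p$ by $p+\frac\beta4(\bar\tau-\bar\tau^\top)$, clipped to $[0,1]$.

The number of calls and estimates is bounded in advance. We give them failure probabilities that sum to $\delta/2$, using Hoeffding's inequality for the estimates. The lemmas below assume that none fails.

**LEMMA 1.** *Algorithm 1 returns a ranking $F$. In its last round, every mask $\phi$ satisfies*

$$|\mathbb E[R\,\phi\,\psi]|\le\eta \tag{6}$$

*whenever $\psi$ is $h(x)$ or $h(x')$ with $h\in H$, or is $a(t)$ or $a(t')$ with $a:[0,1]\to[0,1]$ nondecreasing. Moreover,*

$$\mathrm{err}(F)\le(1+\varepsilon/2)\big(\mathrm{err}(F^*)+2\,\mathbb E[RS]\big)+\eta. \tag{7}$$

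The proof is in Appendix A. It remains to choose masks for which (6) controls $\mathbb E[RS]$. The difficulty is that $\psi$ involves only one of the unknown ranks $t,t'$, while $S$ involves both.

### 3.4 Refinement from Random Pairs

**THEOREM 1.** *Let $\varepsilon,\delta\in(0,1)$. Given a base ranker $G$ and a weak agnostic learner for $H$, there is an algorithm that uses only random pairs and has budget $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(1/\gamma,1/\delta)$, with the following property. For every preference matrix $T$ and every $F^*\in\mathcal F_H$, with probability at least $1-\delta$ its output satisfies*

$$\mathrm{err}(F)\le(2+\varepsilon)\,\mathrm{err}(F^*)+\varepsilon\,\mathrm{dist}(G,F^*)+\delta .$$

**COROLLARY 1.** *Under the same assumptions, and with a budget of the same form, repeated refinement reaches $\mathrm{err}(F)\le(2+\varepsilon)\mathrm{OPT}+\delta$ with probability at least $1-\delta$.*

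We now describe the masks. Let $\kappa$ be the largest power of $1/2$ not exceeding $\varepsilon/162$, and let $N$ be the least power of 2 that is at least $18/\delta$. Set

$$L=5\kappa^{-4},\qquad s=25L^4,\qquad\eta=\frac{\delta}{150\,N L^{s+1}}.$$

A *block* is a square $Q=I\times J$, where $I,J$ are dyadic intervals of a common length $\ell\ge1/N$ that are neither equal nor adjacent, but whose parents are adjacent. The distance between $I$ and $J$ is at least $\ell$. Each interval has at most three partners, so there are at most $6N$ blocks. The blocks are disjoint. They cover all pairs except those whose dyadic intervals of length $1/N$ are equal or adjacent, a set of area at most $3/N$.

Divide $[0,1]$ into $L$ equal intervals, and let $V(x,x')$ be the midpoint of the one containing $p(x,x')$. Each block $Q=I\times J$ contributes two kinds of masks.

- **Strips.** These are the indicators of $I'\times J$ and $I\times J'$, for all dyadic subintervals $I'\subset I$ and $J'\subset J$ of length $\kappa\ell$.
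- **Signatures.** Draw $z_1,\dots,z_s$ uniformly from $I$, and let $c(x')=(V(z_1,x'),\dots,V(z_s,x'))$. This uses the model only and costs no comparisons. Take the $L^{s+1}$ indicators of the sets $\{(x,x')\in Q:c(x')=c,\ V(x,x')=v\}$. Do this for $\lceil\log_2(12N(1+\beta^{-2})/\delta)\rceil$ independent draws.

Strips handle the blocks in which $F^*$ nearly agrees with the base ranker. Signatures handle the others, and their accuracy need not depend on $\delta$. This is how the base ranker keeps the budget polynomial in $1/\delta$. The factor 2 comes from the following inequality.

**LEMMA 2.** *Let $v\in[0,1]$ and $a_v(u)=2u+\mathbf 1[u>v]$. There is a function $\Gamma_v:[0,1]^2\to[-1,1]$, of total variation at most 2 in its first argument, with $\int_0^1\Gamma_v(u,u')\,du'=0$ for every $u$, such that*

$$2(y-v)\sigma\ \le\ \mathbf 1[y\ne\sigma]+\Gamma_v(u,u')+(y-v)\big(a_v(u)-a_v(u')+2-2v\big) \tag{8}$$

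*for all $y\in\{0,1\}$ and $u,u'\in[0,1]$, where $\sigma=\mathbf 1[u>u']$.*

To see its meaning, let $u,u'$ be independent with $u'$ uniform. Let $y$ have mean $v$ and be independent of each of them separately. Then the last two terms of (8) have mean zero, and $2\,\mathrm{Cov}(y,\sigma)\le\Pr(y\ne\sigma)$. So the structure that no single rank reveals can at most halve the error. Lemma 2 is proved in Appendix B, and Theorem 1 and its corollary in Appendix C.

### 3.5 Refinement from Anchored Pairs

**THEOREM 2.** *Let $\varepsilon,\delta\in(0,1)$. Given a weak agnostic learner for $H$, there is an algorithm that uses random and anchored pairs and has budget $\mathrm{poly}(1/\gamma,1/\delta)$, with the following property. For every preference matrix $T$, with probability at least $1-\delta$ its output satisfies*

$$\mathrm{err}(F)\le(1+\varepsilon)\,\mathrm{OPT}+\delta .$$

*All compared pairs can be drawn in advance.*

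The quality of the base ranker plays no role here. We need to detect correlation between $R$ and a product $h(x)h'(x')$ of two unknown classifiers. Guessing $h'$ on the anchors, as in [20], would take exponentially many calls in $1/\delta$. We instead fit all anchor columns jointly. Set

$$q=\lceil5/\delta\rceil,\quad\lambda=\frac{\delta}{10q},\quad\eta=\frac{\lambda^2}4,\quad\zeta=\frac{\lambda^2}8,\quad s=\Big\lceil\frac{2(1+\beta^{-2})}{\delta\zeta^2}\Big\rceil .$$

In each round, draw $s$ fresh uniform anchors $z_1,\dots,z_s$, and let $R_k=R(\cdot,z_k)$.

**LEMMA 3.** *With budget $\mathrm{poly}(1/\gamma,1/\delta)$, comparisons of random items with the anchors yield $g_1,\dots,g_s\in[-1,1]^n$ such that*

$$|\langle R_k-g_k,f\rangle|\le\zeta\qquad\text{for all }k\text{ and all }f\in H\cup\{g_1,\dots,g_s\}. \tag{9}$$

*Suppose that $h,h'\in H$ are fixed before the anchors are drawn and that $|\mathbb E[R\,h(x)h'(x')]|>\lambda$. Then, with probability at least $1-1/(s\zeta^2)$ over the anchors, every family satisfying (9) has a member with $\mathbb E[R\,g_k(x)h'(x')]>\eta$.*

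The masks are $\phi(x,x')=g_k(x)$. Lemma 3 is proved in Appendix D, and Theorem 2 in Appendix E.

**Remark.** One cannot take $\varepsilon=0$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With $H=\{0,1\}^n$ and $\delta<1/n^2$, this would solve feedback arc set in tournaments [9].

In [1], the base ranker is encoded as a preference matrix $W$, and the two sources of information are combined by multiplying surrogates of their errors. Theorem 2 makes the surrogates unnecessary.

**COROLLARY 2.** *Let $W$ be a known preference matrix. Under the assumptions of Theorem 2, and with budget $\mathrm{poly}(1/\gamma,1/\delta,1/\varepsilon)$, one can find with probability at least $1-\delta$ a ranking $F$ such that*

$$\mathrm{err}_W(F)\,\mathrm{err}_T(F)\le(1+\varepsilon)\min_{F^*\in\mathcal F_H}\mathrm{err}_W(F^*)\,\mathrm{err}_T(F^*)+\delta .$$

## 4. LIMITS OF BLACK-BOX REFINEMENT

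### 4.1 Oracle Model

An *exact oracle* takes any $w\in\mathbb R^n$ and returns a vector $h\in H$ that maximizes $\langle w,h\rangle$, with ties broken by a fixed order. A learner is *black-box* if it accesses $H$ only through this oracle. It may be randomized and computationally unbounded. It is *$k$-local* if every connected component of its graph of compared pairs has at most $k$ items. Subject to this, it may choose any number of comparisons adaptively.

For example, the algorithm of [1] with an exact classification step is black-box. It is $k$-local when its feedback comes from disjoint lists of $k$ items.

### 4.2 Lower Bound

**THEOREM 3.** *Let $k,K,b\ge1$ be integers, let $\varepsilon\in(0,1)$, and put $r=1/(2b)$. For every sufficiently large multiple $n$ of $b$, there is a distribution over instances $(T,G,H)$ and their exact oracles, with*

$$\log_2|H|=O\big(k\log(2kKb/\varepsilon)\big),$$

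*that has the following property. For every $k$-local black-box learner that makes at most $K$ oracle calls and outputs $F$, with probability at least $1-\varepsilon$,*

$$\mathrm{err}(G)\le(1+\varepsilon)\,r,\qquad\mathrm{OPT}\le(1+\varepsilon)\,\frac r2,\qquad\mathrm{err}(F)\ge(1-\varepsilon)\,r .$$

The proof is in Appendix F. Since $b$ is arbitrary, the obstruction also occurs for very accurate base rankers.

### 4.3 Consequences

Fix a factor $C<2$ and a constant $0<\delta<(2-C)/4$. Consider the goal of reaching $C\cdot\mathrm{OPT}+\delta$ for all classes with $\log_2|H|\le d$.

**The factor 2 is optimal for random pairs.** With probability at least $1-2m^2/n$, a sample of $m$ random pairs repeats no item. For $m=o(\sqrt n)$, Theorem 3 therefore applies with $k=2$ and $b=1$, and the goal requires $2^{\Omega(d)}$ calls. In contrast, Corollary 1 reaches every fixed factor above 2 with $O(1)$ calls and $O(d)$ random pairs.

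**Large components are necessary.** With $\mathrm{poly}(d)$ calls, the goal requires components of size $\Omega(d/\log d)$. For fixed $\delta$, Theorem 2 reaches every fixed factor above 1 with $O(d)$ comparisons in total. Its component size is thus optimal up to a logarithmic factor.

**Remark.** A gap remains even if every user is transitive. In Appendix F, replace the preferences within each tier by the average of the $q$ rankers obtained by rotating the colors. The planted ranker then has expected error at most $(1/3+1/(2q))/b+1/(2n)$. The rest of the proof is unchanged and gives a lower bound of $3/2$ on the factor.

## 5. CONCLUSION

On a given pool of items, a weak agnostic classifier suffices to rank almost optimally under arbitrary feedback noise, provided that some items are compared many times. With independent pairs, the best factor for efficient black-box algorithms is exactly 2.

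The results are theoretical. We report no experiments, and the constants, especially in Theorem 1, are far from practical. Natural next steps are losses that emphasize the top of the list, and the exact factor for populations of transitive users, which lies between $3/2$ and $2$.

## APPENDIX

## A. PROOF OF LEMMA 1

Consider an update, and let $U=(\bar\tau-\bar\tau^\top)/2$. Its entries lie in $[-1,1]$. Since $R$ is an antisymmetric step function, $\mathbb E[RU]=\mathbb E[R\tau]\ge\beta/2$. Adding $\beta U/2$ to $p$ therefore lowers $\mathbb ER^2$ by at least $\beta^2/2-\beta^2/4=\beta^2/4$. Clipping preserves $p_{ij}+p_{ji}=1$ and does not increase $\mathbb ER^2$. Initially $\mathbb ER^2\le1/4$, so there are at most $\beta^{-2}$ updates.

In the last round, every test has $|\mathbb E[R\tau]|\le\beta$. Since $\langle w^\phi,f\rangle=\mathbb E[R\phi f(x)]$, implication (5) gives (6) for $\psi=h(x)$. The identity $\mathbb E[R\phi\,h(x')]=-\mathbb E[R\phi^\top h(x)]$ gives it for $\psi=h(x')$. The other two cases follow from (3).

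Finally, (4) and the test $S^F$ give

$$\mathrm{err}(F)\le\mathrm{err}_p(F)+2\beta\le(1+\varepsilon/2)\,\mathrm{err}_p(F^*)+\eta .$$

Applying (4) to $F^*$ gives (7). □

## B. PROOF OF LEMMA 2

Let $\omega=\sigma+u'-u$, which lies in $[0,1]$ and equals $u'-u$ modulo 1. Define

$$\Psi(\omega)=\max\{(1-v)(\omega-1+v),\ -v(\omega-1+v)\}.$$

This function falls linearly from $v(1-v)$ at $\omega=0$ to zero at $\omega=1-v$, and rises linearly to $v(1-v)$ at $\omega=1$. Its integral is $v(1-v)/2$. Because $y-v\in\{1-v,-v\}$, we have $(y-v)(\omega-1+v)\le\Psi(\omega)$, that is,

$$(y-v)\sigma\le\Psi(\omega)+(y-v)(u-u'+1-v). \tag{10}$$

Next let $\chi=\mathbf 1[u>v]-\mathbf 1[u'>v]$. From $\chi(\sigma-y)\le\mathbf 1[y\neq\sigma]$ we get

$$0\le\mathbf 1[y\ne\sigma]-\chi(\sigma-v)+\chi(y-v). \tag{11}$$

Twice (10) plus (11) is (8), with $\Gamma_v=2\Psi(\omega)-\chi(\sigma-v)$.

It remains to check the properties of $\Gamma_v$. We have

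$$\chi(\sigma-v)=(1-v)\,\mathbf 1[u'\le v<u]+v\,\mathbf 1[u\le v<u'].$$

For every $u$, this integrates over $u'$ to $v(1-v)$. So does $2\Psi(\omega)$, because $\omega$ is uniform when $u'$ is. Hence $\Gamma_v$ integrates to zero. Both terms lie in $[0,1]$, so $|\Gamma_v|\le1$.

As $u$ runs through $[0,1]$, $\omega$ goes once around the circle. Since $\Psi(0)=\Psi(1)$, the term $2\Psi(\omega)$ has variation $4v(1-v)\le1$. The other term has at most one jump, of size at most 1. □

## C. PROOF OF THEOREM 1 AND COROLLARY 1

Write $\mathbb E[Z;Q]$ for $\mathbb E[Z\,\mathbf 1[(x,x')\in Q]]$, and use $\Pr(\,\cdot\,;Q)$ in the same way. We bound $\mathbb E[RS;Q]$ in two ways for each block $Q=I\times J$ of side $\ell$.

**Step 1: a good draw exists.** Consider one draw $z_1,\dots,z_s$. For the analysis, give each $z_k$ a rank $t_k$ as in Section 3.2. The pairs $(z_k,t_k)$ are then independent copies of $(x,t)$ conditioned on $x\in I$. For a fixed $x'\in J$, put

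$$D(x')=\sum_v\sup_\theta\Big|\Pr\big(V(x,x')=v,\ t\le\theta\mid x\in I\big)-\frac1s\sum_{k}\mathbf 1[V(z_k,x')=v,\ t_k\le\theta]\Big|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [22] states that an empirical distribution function of $s$ independent samples is at uniform distance more than $y$ from the true one with probability at most $2e^{-2sy^2}$. The expected distance is therefore at most $2/\sqrt s$.

Apply this to the variable that equals $t$ when $V(x,x')=v$ and equals $2$ otherwise. It shows that $D(x')$ has expectation at most $2L/\sqrt s$ over the draw. Call the draw *good* if the average of $D$ over $J$ is at most $4L/\sqrt s=4/(5L)$. By Markov's inequality, this has probability at least $1/2$.

By a union bound, with probability at least $1-\delta/2$ every block has a good draw in every round. Assume this, and consider the last round.

**Step 2: the bound from signatures.** Fix a good draw and condition on $Q$. The pairs $(x,t)$ and $(x',t')$ remain independent. Let $\mu_c$ be the distribution function of $t'$ given $c(x')=c$, which is continuous. Put

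$$u=\mu_{c(x')}(t),\qquad u'=\mu_{c(x')}(t').$$

Given $c(x')$ and $(x,t)$, the variable $u'$ is uniform. Hence almost surely $u\ne u'$ and $S=\mathbf 1[u>u']$.

Apply (8) with $y=Y$ and $v=V$, and write $\Lambda=a_V(u)-a_V(u')+2-2V$. We have $|2S-\Lambda|\le5$ and $|V-p|\le1/(2L)$. Replacing $Y-V$ by $Y-p$ therefore costs at most $5/(2L)=\kappa^4/2$. Taking expectations gives

$$2\,\mathbb E[RS;Q]\le\Pr(Y\ne S;Q)+\mathbb E[\Gamma_V(u,u');Q]+\mathbb E[R\Lambda;Q]+\kappa^4\ell^2/2 .$$

On the support of the mask indexed by $(c,v)$, we have $\Lambda=a_v(\mu_c(t))-a_v(\mu_c(t'))+2-2v$. The function $a_v\circ\mu_c$ is nondecreasing with values in $[0,3]$. By (6), each mask contributes at most $(3+3+2)\eta$. Thus $|\mathbb E[R\Lambda;Q]|\le8L^{s+1}\eta$.

For the term with $\Gamma$, fix $x'$, $t'$ and $v$. The function $\theta\mapsto\Gamma_v(\mu_{c(x')}(\theta),u')$ is bounded by 1 and has variation at most 2. By integration by parts, its integrals against two finite measures on $[0,1]$ differ by at most three times the uniform distance between their distribution functions. Sum over $v$ and average over $(x',t')$. This shows that $\mathbb E[\Gamma_V(u,u')\mid Q]$ is within $12/(5L)\le\kappa^4/2$ of

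$$\frac1s\sum_k\mathbb E\Big[\Gamma_{V(z_k,x')}\big(\mu_{c(x')}(t_k),u'\big)\ \Big|\ x'\in J\Big].$$

Given $c(x')$, both $V(z_k,x')$ and $\mu_{c(x')}(t_k)$ are constants, and $u'$ is uniform. Every summand is therefore zero by Lemma 2. We conclude that

$$2\,\mathbb E[RS;Q]\le\Pr(Y\ne S;Q)+\kappa^4\ell^2+8L^{s+1}\eta. \tag{12}$$

**Step 3: the bound from strips.** For a dyadic interval $I$ of length $\ell$, define

$$m_I=\Pr(x\in I,\ |t-x|>\kappa\ell),\qquad M_I=\Pr(x\in I,\ |t-x|>\ell/2).$$

On $Q$, let $\bar x,\bar x'$ be $x,x'$ rounded down to multiples of $\kappa\ell$, and put

$$\bar S=\mathbf 1[t>\bar x']+\mathbf 1[\bar x>t']-\mathbf 1[x>x'].$$

Equivalently, $\bar S=\mathbf 1[t>\bar x']-\mathbf 1[t'\ge\bar x]+\mathbf 1[x<x']$, and the last term is constant on $Q$. Each of the three terms is controlled by (6) on $1/\kappa$ strips. Hence $|\mathbb E[R\bar S;Q]|\le3\eta/\kappa$.

Suppose that $|t'-x'|\le\kappa\ell$. Since $I$ and $J$ are at distance at least $\ell$, we have $\mathbf 1[\bar x>t']=\mathbf 1[x>x']$, and so $\bar S=\mathbf 1[t>\bar x']$. This differs from $S$ only if $t$ lies between $\bar x'$ and $t'$. That forces $|t-x'|\le\kappa\ell$, and hence $|t-x|>\ell/2$. As $x'$ is independent of $(x,t)$, this event has probability at most $2\kappa\ell M_I$. On it, $|S-\bar S|\le1$.

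The case $|t-x|\le\kappa\ell$ is symmetric. The remaining case has probability $m_Im_J$, and there $|S-\bar S|\le2$. Using $|R|\le1$ and $4m_Im_J\le(m_I+m_J)^2$, we obtain

$$2\,\mathbb E[RS;Q]\le(m_I+m_J)^2+4\kappa\ell(M_I+M_J)+6\eta/\kappa. \tag{13}$$

**Step 4: summing over blocks.** The smaller of $\kappa^4\ell^2$ and $(m_I+m_J)^2$ is at most their geometric mean. Also $6/\kappa\le8L^{s+1}$. So (12) and (13) together give

$$2\,\mathbb E[RS;Q]\le\Pr(Y\ne S;Q)+\kappa^2\ell(m_I+m_J)+4\kappa\ell(M_I+M_J)+8L^{s+1}\eta .$$

Let $\Delta=\mathrm{dist}(G,F^*)$. The powers of two below a number $y$ sum to at most $2y$. Summing over all dyadic intervals and using (2), we get

$$\sum_I|I|\,m_I\le2\Delta/\kappa,\qquad\sum_I|I|\,M_I\le4\Delta .$$

Each interval is a side of at most six blocks. The pairs outside all blocks contribute at most $6/N$ to $2\,\mathbb E[RS]$. Therefore

$$2\,\mathbb E[RS]\le\mathrm{err}(F^*)+108\,\kappa\Delta+48NL^{s+1}\eta+6/N .$$

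Substituting in (7), and using $1+\varepsilon/2\le3/2$ for the error terms,

$$\mathrm{err}(F)\le(2+\varepsilon)\,\mathrm{err}(F^*)+162\,\kappa\Delta+73NL^{s+1}\eta+9/N .$$

By the choice of parameters, the last three terms sum to at most $\varepsilon\Delta+\delta$. The total failure probability is at most $\delta$. Since $L^{s+1}=2^{\mathrm{poly}(1/\varepsilon)}$, both $1/\beta$ and the number of masks are within the stated budget. This proves Theorem 1.

For Corollary 1, let $F^*$ attain OPT. Run $j=\lceil\log_2(2/\delta)\rceil$ passes with $\varepsilon_0=\varepsilon/10$ and $\delta_0=\delta/(4j)$, using each output as the next base ranker. By (2), a pass turns error $e$ into at most $(2+2\varepsilon_0)\mathrm{OPT}+\varepsilon_0e+\delta_0$. With probability at least $1-\delta$, the final error is at most

$$\frac{(2+2\varepsilon_0)\mathrm{OPT}+\delta_0}{1-\varepsilon_0}+\varepsilon_0^{\,j}\le(2+\varepsilon)\mathrm{OPT}+\delta.\qquad\square$$

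## D. PROOF OF LEMMA 3

Start with $g_k=0$, and let $\beta'=\gamma\zeta/4$ and $e_k=(R_k-g_k)/2$. Comparing a uniform item $i$ with $z_k$ gives an example for $e_k$, with a label of mean $(Y-p(i,z_k)-g_k(i))/2$.

Repeat the following step. For every $k$ and every $f\in\mathrm{Probe}_{\beta'}(e_k)\cup\{g_1,\dots,g_s\}$, estimate $\langle e_k,f\rangle$ to within $\beta'/4$. Stop if all estimates have absolute value at most $3\beta'/4$. Otherwise choose a violation, add $\pm\beta'f$ to $g_k$ with the sign of the estimate, and clip to $[-1,1]$.

At an update, $|\langle R_k-g_k,f\rangle|\ge\beta'$, so $\|R_k-g_k\|^2$ falls by at least $\beta'^2$. The sum of these squared norms starts at no more than $s$. Hence there are at most $s/\beta'^2$ updates. On stopping, $|\langle e_k,f\rangle|\le\beta'$ for all listed $f$, and (9) follows from (5).

For the second claim, define

$$A_i=\frac1n\sum_jR_{ij}h'(j),\qquad\hat A=\frac1s\sum_kh'(z_k)R_k,\qquad\hat g=\frac1s\sum_kh'(z_k)g_k .$$

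The vector $\hat A$ averages $s$ independent vectors of mean $A$ and norm at most 1. So $\mathbb E\|\hat A-A\|^2\le1/s$, and $\|\hat A-A\|\le\zeta$ with probability at least $1-1/(s\zeta^2)$. On this event, (9) gives

$$|\langle A-\hat g,f\rangle|\le2\zeta=\lambda^2/4\qquad\text{for }f=h\text{ and for }f=\hat g .$$

Since $|\langle A,h\rangle|>\lambda$, the first choice gives $\|\hat g\|\ge|\langle\hat g,h\rangle|>3\lambda/4$. The second then gives

$$\langle A,\hat g\rangle\ge\|\hat g\|^2-\lambda^2/4>5\lambda^2/16>\eta .$$

The coefficients of $\hat g$ are nonnegative and sum to at most 1. Hence some $k$ has $\langle A,g_k\rangle>\eta$, and $\langle A,g_k\rangle=\mathbb E[R\,g_k(x)h'(x')]$. □

## E. PROOF OF THEOREM 2 AND COROLLARY 2

In each round in which some $h,h'\in H$ have $|\mathbb E[R\,h(x)h'(x')]|>\lambda$, fix one such pair before the anchors are drawn. By the choice of $s$, the conclusion of Lemma 3 holds in all these rounds with probability at least $1-\delta/2$. That conclusion contradicts (6), so none of these rounds is the last. In the last round, therefore,

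$$|\mathbb E[R\,h(x)h'(x')]|\le\lambda\qquad\text{for all }h,h'\in H .$$

By (3) and the independence of $\xi,\xi'$, the same bound holds for every product $\mathbf 1[t>\theta]\,\mathbf 1[t'>\theta']$. Put

$$\tilde S=\sum_{k=1}^q\mathbf 1[t>k/q]\,\big(\mathbf 1[t'>(k-1)/q]-\mathbf 1[t'>k/q]\big).$$

Then $\mathbb E|S-\tilde S|=1/(2q)$ and $|\mathbb E[R\tilde S]|\le2q\lambda$. Hence $2\,\mathbb E[RS]\le1/q+4q\lambda\le3\delta/5$. With $F^*$ attaining OPT, (7) gives

$$\mathrm{err}(F)\le(1+\varepsilon/2)\,\mathrm{OPT}+9\delta/10+\eta\le(1+\varepsilon)\,\mathrm{OPT}+\delta .$$

All parameters are polynomial in $1/\gamma$ and $1/\delta$. Every compared item is uniform and independent of the answers, and the number of comparisons of each kind is bounded in advance. So the pairs can be drawn beforehand. This proves Theorem 2.

For Corollary 2, let $\varepsilon_0=\varepsilon/7$ and $\delta_0=\delta/8$. Apply Theorem 2 with these parameters to the preference matrices $(cW+T)/(c+1)$, whose comparisons we can simulate. Let $c$ range over a geometric grid of ratio $1+\varepsilon_0$ covering $[\delta_0/2,2/\delta_0]$.

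Let $F^*$ minimize the product, and put $a^*=\mathrm{err}_W(F^*)+\delta_0$ and $b^*=\mathrm{err}_T(F^*)+\delta_0$. Some grid point has $b^*\le ca^*\le(1+\varepsilon_0)b^*$. With probability at least $1-\delta_0$, the errors $a=\mathrm{err}_W$ and $b=\mathrm{err}_T$ of its output satisfy

$$ca+b\le(1+\varepsilon_0)(ca^*+b^*)\le2(1+\varepsilon_0)\,ca^* .$$

Since $4c\,ab\le(ca+b)^2$, it follows that

$$ab\le(1+\varepsilon_0)^3a^*b^*\le(1+\varepsilon)\,\mathrm{err}_W(F^*)\,\mathrm{err}_T(F^*)+6\delta_0 .$$

Estimate $\mathrm{err}_T$ for all outputs to within $\delta_0$, with total failure probability $\delta_0$. Return the output with the least estimated product. This loses at most $2\delta_0$ more. □

## F. PROOF OF THEOREM 3

**The instance.** Let $G$ be the index order. Divide the pool into $b$ consecutive tiers of equal size, numbered $0,\dots,b-1$. Let $q$ be the least odd integer that is at least $4/\varepsilon$, and set

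$$A=bq+1,\qquad Z=\lceil6KAk/\varepsilon\rceil,\qquad M=Z^{k+3}.$$

A coloring $c:[n]\to\{0,\dots,q-1\}$ defines the ranker $F^c(i)=q\cdot\mathrm{tier}(i)+c(i)$. Its level sets are the $A$ classifiers $h_{c,e}=\mathbf 1[F^c\ge e]$, for $e=0,\dots,bq$.

Draw independent uniform colorings $c_0,c_1,\dots,c_M$. We call $c_0$ *planted* and the others *decoys*. Let $H$ consist of the level sets of all these rankers, so that $\log_2|H|=O(k\log Z)$. The oracle breaks ties by a fixed order of the indices in which the decoys come first.

An item of a higher tier always wins. Within a tier, $T_{ij}$ depends on $(c_0(i)-c_0(j))\bmod q$. It is $1/2$ if this difference is zero, $1$ if it lies in $\{1,\dots,(q-1)/2\}$, and $0$ otherwise.

Then $\mathbb E\,\mathrm{err}(G)=r$. Within a tier, $F^{c_0}$ ties equal colors. It is wrong exactly when the two colors differ, as integers, by more than $(q-1)/2$. There are $(q^2-1)/4$ such ordered pairs of colors. Hence

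$$\mathbb E\,\mathrm{err}(F^{c_0})\le\frac1b\Big(\frac14+\frac1{2q}\Big)+\frac1{2n}\le\Big(1+\frac\varepsilon2\Big)\frac r2+\frac1{2n}.$$

Changing one color changes either error by at most $2/n$. By McDiarmid's inequality, the claimed bounds on $\mathrm{err}(G)$ and OPT hold with probability $1-o(1)$ as $n\to\infty$.

**The ideal run.** Run the learner with an oracle that uses only the decoys, and stop it before any step that would exceed its limits. Let its *view* consist of all decoys, all coins of the learner and the comparisons, and the differences $(c_0(i)-c_0(j))\bmod q$ of the pairs compared so far. The view determines the run. Given the view, $c_0$ is uniform among the colorings with those differences. In other words, each component of the comparison graph carries an independent uniform cyclic shift.

Condition on the final view. Two items in the same tier and in different components have $\mathbb ET_{ij}=1/2$. The output therefore has expected error at least $r-k/(2n)$. The shift of a component $C$ affects the error by at most $2|C|/n$, and the squares of these numbers sum to at most $4k/n$. By McDiarmid's inequality, the output has error at least $(1-\varepsilon)r$ with probability $1-o(1)$, uniformly over learners.

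The real run equals the ideal run unless, at some call of the ideal run, a planted classifier scores strictly higher than every decoy classifier. It remains to bound the probability of this event by $\varepsilon/3$.

**A separating score.** Consider a call with weights $w$, and a level $e$. By a fixed rule, split the pool into sets $U_1,\dots,U_k$ that each contain at most one item of each current component. For a coloring $c$, put

$$X_j(c)=\sum_{i\in U_j}w_i\,h_{c,e}(i),\qquad X(c)=\sum_{j=1}^kX_j(c).$$

Let $\theta_j$ be the largest number with $\Pr(X_j(c)\ge\theta_j)\ge1/Z$ for a uniform coloring $c$. Then $\Pr(X_j(c)>\theta_j)<1/Z$. Put $\theta=\sum_j\theta_j$.

Given the view, $c_0$ restricted to any one $U_j$ is uniform. A union bound over $j$ gives

$$\Pr\big(X(c_0)>\theta\mid\text{view}\big)\le k/Z. \tag{14}$$

For a fresh uniform coloring, the $X_j$ are independent, so

$$\Pr\big(X(c)\ge\theta\big)\ge Z^{-k}. \tag{15}$$

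By (14), the planted score exceeds $\theta$ at some call and level with probability at most $KAk/Z\le\varepsilon/6$.

**Some decoy reaches the score.** We cannot apply (15) directly, because $w$ depends on the decoys through earlier answers. Fix $c_0$ and the coins. Each answer is named by a decoy index and a level, so there are at most $K(MA)^K$ lists of fewer than $K$ names.

For a fixed list, feed the named classifiers to the learner. Discard the list if this leads to no further call within the learner's limits. Otherwise the next weights and components, and hence $\theta$, depend only on the named decoys. At least $M-K$ other decoys are independent of these. By (15), they all score below $\theta$ with probability at most $\exp(-(M-K)Z^{-k})\le e^{-Z^3/2}$.

Every call of the ideal run arises from one of the lists. So the probability that no decoy reaches $\theta$ at some call and level is at most

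$$KA\,(MA)^K e^{-Z^3/2}\le\exp\big(6Kk\ln Z-Z^3/2\big)\le e^{-Z}\le\varepsilon/6 .$$

Here we used $KA\le Z$, $6Kk\le Z$ and $Z\ge36$.

Outside these two events, every planted classifier is matched or beaten by a decoy classifier at every call, and the two runs coincide. The total failure probability is at most $\varepsilon/3+o(1)$, which is below $\varepsilon$ for large $n$. □
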